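# An Exact Efficiency Bound for Sparse High Dimensional Regression, With or Without Fisher Information

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the optimal power of tests, and the optimal length of confidence intervals, for one coefficient in a linear model with Gaussian design and an $s$-sparse nuisance parameter of dimension $d$. The noise density is known, and it may be discontinuous or unbounded. The answer is given by a single rule: smooth the noise density with a Gaussian kernel until its entropy has increased by $s\log(d/s)/n$, and use the Fisher information of the result. We construct a smoothed decorrelated score that attains this bound, with a normal limit that is uniform over the sparse parameter space. We also prove that no procedure improves on the constant. For regular noise and $s\log(d/s)=o(n)$, the rule returns the classical partial information. For exponential or uniform noise, the optimal standard error is an explicit multiple of $\sqrt{s\log(d/s)}/n$. The power envelope is then Gaussian, although the fixed dimensional problem has a Poisson type limit. When the decorrelation vector is known, the theory extends to $s\log(d/s)\asymp n$.

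## 1 Introduction

Suppose that we observe $n$ independent copies of $(Y,Z,\boldsymbol X)$ from the model

$$Y=\theta Z+\boldsymbol\gamma^T\boldsymbol X+\epsilon. \tag{1.1}$$

Here $\theta$ is the parameter of interest, $\boldsymbol\gamma\in\mathbb R^d$ has at most $s$ nonzero entries, and $\epsilon$ has density $f$. Let $\sigma^2$ be the residual variance of $Z$ given $\boldsymbol X$. Ning and Liu (2014) developed a general theory of inference for such problems, based on the decorrelated score. Their benchmark for efficiency is the partial information $I_{\theta|\gamma}$, which in (1.1) is $\sigma^2$ times the Fisher information of $f$.

This benchmark leaves two situations unresolved. First, it is infinite for exponential, uniform and many Gamma errors, which arise in frontier, auction and duration models. The least squares version of the decorrelated score is still available there, but the theory does not say how much it loses. Second, the benchmark does not depend on $s$ or $d$, although the nuisance parameter is no longer consistently estimable when $s\log(d/s)$ is of order $n$.

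One formula covers both situations. Let $f_t$ be the convolution of $f$ with $N(0,t)$, and let $J(t)$ be its Fisher information. Let $H(t)$ be the entropy of $f_t$ minus that of $f$. Put $L=s\log(d/s)$, and define $t_n$ and $\mathcal I_n$ by

$$\boxed{\;nH(t_n)=L,\qquad \mathcal I_n=\sigma^2J(t_n).\;} \tag{1.2}$$

We prove that $\mathcal I_n$ is the efficient information for $\theta$. The minimax power of level $\alpha$ tests against a departure of size $h/\sqrt{n\mathcal I_n}$ converges to $\Phi(h-z_{1-\alpha})$. The shortest honest intervals have half-length $(1+o(1))z_{1-\alpha/2}/\sqrt{n\mathcal I_n}$.

### 1.1 Related Works

Efficiency bounds for regular sparse models were studied by Ning and Liu (2014), Janková and van de Geer (2018) and van de Geer (2019). Cai and Guo (2017), Javanmard and Montanari (2018), Bellec and Zhang (2022) and Xie and Huang (2026) studied rates and sparsity requirements under Gaussian noise. These results either assume finite Fisher information or use a fixed smooth loss.

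For nonregular models of fixed dimension, see Ibragimov and Has'minskii (1981), Hirano and Porter (2003), Chernozhukov and Hong (2004) and Shimizu and Otsu (2024). There, a jump in the density gives the rate $1/n$ and a non-Gaussian limit experiment. Yi and Neykov (2024) bounded the error of the whole coefficient vector under uniform noise in growing dimension. We know of no published efficiency bound for one coefficient in a nonregular sparse model.

Each half of (1.2) has a precedent. Balancing mutual information against $s\log(d/s)$ gives the support recovery thresholds of Scarlett and Cevher (2017) and Reeves, Xu and Zadik (2019). Smoothed Fisher information appears in the finite sample location theory of Gupta et al. (2022), where there is no nuisance parameter.

Our lower bound uses soft covering (Wyner, 1975; Han and Verdú, 1993; Hayashi, 2006) and the unequal amplitudes of sparse superposition codes (Joseph and Barron, 2014). Our upper bound uses progressive mixtures (Yang and Barron, 1999) and finite mixture approximation in the spirit of Li and Barron (1999). It also uses score matching (Hyvärinen, 2005; Feng et al., 2024), cross-fitting (Chernozhukov et al., 2018) and a conditioning argument related to Candès et al. (2018).

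### 1.2 Organization of the Paper

Section 2 constructs the smoothed decorrelated score. Section 3 states the main theorems, Section 4 evaluates the bound in examples, and Section 5 discusses limitations. The appendices contain the proofs.

### 1.3 Notations

We write $\varphi_t$ for the $N(0,t)$ density, $\Phi$ for the standard normal distribution function, and $z_p=\Phi^{-1}(p)$. The letter $G$ denotes a standard normal variable. Differential entropy, Kullback–Leibler divergence and mutual information are $\mathrm{Ent}$, $\mathrm{KL}$ and $\mathrm{MI}$. We put

$$D(g,g')=\int(\sqrt g-\sqrt{g'})^2,\qquad \omega_g(a)=D\{g,g(\cdot-a)\}.$$

The Euclidean norm is $\|\cdot\|$, and $\|\boldsymbol b\|_\Sigma^2=\boldsymbol b^T\Sigma\boldsymbol b$. Constants $c,C$ are positive and may differ between occurrences.

## 2 Smoothed Decorrelated Score Function

### 2.1 Modeling Framework

Let $\boldsymbol Q=(Z,\boldsymbol X)\sim N(0,\Sigma)$ be independent of $\epsilon$, and let $\boldsymbol\beta=(\theta,\boldsymbol\gamma)$ range over

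$$\Omega=\{(\theta,\boldsymbol\gamma):\theta\in\mathbb R,\ \|\boldsymbol\gamma\|_0\le s\}.$$

The decorrelation vector is $\mathbf w=\Sigma_{XX}^{-1}\Sigma_{XZ}$. Thus $\eta=Z-\mathbf w^T\boldsymbol X\sim N(0,\sigma^2)$ is independent of $\boldsymbol X$. With $f_0=f$, define

$$f_t=f*\varphi_t,\qquad \psi_t=-f_t'/f_t,\qquad J(t)=\int f_t\psi_t^2,\qquad H(t)=\mathrm{Ent}(f_t)-\mathrm{Ent}(f).$$

### 2.2 Challenges without Fisher Information

We first explain (1.2) informally. Whatever estimator of $\boldsymbol\gamma$ is used, the residual of a fresh observation is $\epsilon$ plus a Gaussian prediction error. It therefore has a density $f_t$. If $f$ is regular, the value of a small $t$ is immaterial. If $f$ is nonregular, then $J(t)\to\infty$ as $t\to0$, and even the constant in the prediction error affects the power.

A Gaussian signal of variance $t$ carries $H(t)$ nats per observation, while naming a support takes about $L$ nats. This suggests that a component of variance $t_n$ can remain hidden, and that a larger one cannot. We must show that the prediction error can be brought down to $t_n$ for every $\boldsymbol\gamma$, and that no procedure can extract more information about $\theta$ by other means.

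### 2.3 A Smoothed Decorrelated Score Method

Fix a small $\delta>0$ and a large $M$. Write $t=t_n$ and $v=\delta t$. Draw independent standard normal variables $\xi_i$, and define

$$\widetilde Y_i=Y_i+\sqrt v\,\xi_i,\qquad a_i(\boldsymbol b,u)=\psi_u(\widetilde Y_i-\boldsymbol b^T\boldsymbol Q_i).$$

Let $\Lambda$ be the eigenvalue bound in Assumption 3.3 below. We use the lattice and the grid

$$\mathcal L=\Omega\cap\sqrt{t/L}\;\mathbb Z^{1+d},\qquad \mathcal U=\{v(1+\delta)^j:j\ge0\}\cap[v,20\Lambda M^2t].$$

For a finite set $\mathcal C$ of coefficient vectors and a set $I$ of observations, let $\mathrm{Select}(\mathcal C,I)$ be a maximizer over $(\boldsymbol b,u)\in\mathcal C\times\mathcal U$ of

$$\sum_{i\in I}\big\{2v^{-1/2}\xi_i\,a_i(\boldsymbol b,u)-a_i(\boldsymbol b,u)^2\big\}.$$

---

**Algorithm 1** Compute the smoothed scores

Split the sample into $m=\lceil4/\delta\rceil$ blocks $I_1,\dots,I_m$ of size $n_0=\lfloor n/m\rfloor$.

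(i) On $I_1$, compute an estimator $\widehat{\mathbf w}$ of $\mathbf w$. Let $\bar{\boldsymbol\beta}=(\bar\theta,\bar{\boldsymbol\gamma})$ maximize $\prod_{I_1}f_v(\widetilde Y_i-\boldsymbol b^T\boldsymbol Q_i)$ over $\mathcal L$. Put $r_i=Z_i-\widehat{\mathbf w}^T\boldsymbol X_i$ and $\widehat\sigma^2=n_0^{-1}\sum_{I_2}r_i^2$.

(ii) Let $(\bar{\boldsymbol\beta},\bar u)=\mathrm{Select}(\{\bar{\boldsymbol\beta}\},I_2)$, and set

$$\widetilde\theta=\bar\theta+\frac{\sum_{I_2}r_i\,a_i(\bar{\boldsymbol\beta},\bar u)}{\widehat\sigma^2v^{-1/2}\sum_{I_2}\xi_i\,a_i(\bar{\boldsymbol\beta},\bar u)}.$$

(iii) Let $\mathcal B$ be the ball of radius $2M\sqrt t$ around $\bar{\boldsymbol\gamma}$, and let $\mathcal N=\{\boldsymbol g\in\mathcal B:(0,\boldsymbol g)\in\mathcal L\}$. For each $k=4,\dots,m$:

- Order the $n_1=(m-4)n_0$ observations in $I_4\cup\dots\cup I_m$ outside $I_k$. Let $\pi_j$ be the posterior after $j$ of them, for the uniform prior on $\mathcal N$ and the likelihood $f_v(\widetilde Y-\widetilde\theta Z-\boldsymbol g^T\boldsymbol X)$.
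- Draw $K_n=\lceil\log\log L\rceil$ points independently from $\bar\pi=n_1^{-1}\sum_{j=0}^{n_1-1}\pi_j$. Let $\mathcal C_k$ be a minimal $\delta\sqrt t$-net of the intersection of their affine hull with $\mathcal B$.
- Let $(\boldsymbol b_k,u_k)=\mathrm{Select}(\{\widetilde\theta\}\times\mathcal C_k,I_3)$.

**return** $a_i=a_i(\boldsymbol b_k,u_k)$ for $i\in I_k$, $k\ge4$.

---

Any quantity that is undefined is set arbitrarily. Step (iii) is responsible for the sharp constant. We show that the affine hull of a few posterior draws passes within prediction error about $t_n$ of the truth.

### 2.4 One-Step Estimator and Confidence Intervals

With sums over $I_4\cup\dots\cup I_m$, the smoothed decorrelated score is $\sum r_ia_i$. Define

$$\widehat\theta=\widetilde\theta+\frac{\sum r_ia_i}{\widehat A},\qquad \widehat{\mathrm{se}}=\frac{\widehat\sigma(\sum a_i^2)^{1/2}}{\widehat A},\qquad \widehat A=\widehat\sigma^2v^{-1/2}\sum\xi_ia_i. \tag{2.1}$$

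We reject $H_0:\theta=0$ in favor of $\theta>0$ when $\widehat\theta/\widehat{\mathrm{se}}>z_{1-\alpha}$. The confidence interval is $\widehat\theta\pm z_{1-\alpha/2}\,\widehat{\mathrm{se}}$.

## 3 A General Theory of Efficiency

### 3.1 Uniform Weak Convergence of the One-Step Estimator

**Assumption 3.1** (Noise). The density $f$ is known, has finite variance and finite entropy, and satisfies $\liminf_{t\downarrow0}tJ(t)/H(t)>0$.

**Assumption 3.2** (Scaling). We have $s\to\infty$, $d\ge s^{2+c_0}$ and $L\le C_0n$, for constants $c_0,C_0>0$.

**Assumption 3.3** (Design). The matrix $\Sigma$ belongs to a class $\mathcal S$ whose members have eigenvalues in $[1/\Lambda,\Lambda]$. Either (a) $\mathbf w$ is known, or (b) $\|\mathbf w\|_0\le s'$, where $s'L\log d=o(n)$.

Assumption 3.1 requires no continuity, boundedness or shape restriction. Proposition 4.1 verifies it whenever the Hellinger modulus of $f$ behaves like a power. Assumption 3.3(b) is implied by the condition $(s\vee s')\log d=o(\sqrt n)$ of Ning and Liu (2014).

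In case (a) we take $\widehat{\mathbf w}=\mathbf w$, and in case (b) we use the Lasso. By Lemma C.2, for each fixed $\delta$,

$$L\|\widehat{\mathbf w}-\mathbf w\|^2=o_{\mathbb P}(1). \tag{3.1}$$

**Theorem 3.4.** Under Assumptions 3.1–3.3, there are sequences $\delta=\delta_n$ and $M=M_n$ such that, uniformly over $\boldsymbol\beta\in\Omega$ and $\Sigma\in\mathcal S$,

$$\sup_x\Big|\mathbb P\Big(\frac{\widehat\theta-\theta}{\widehat{\mathrm{se}}}\le x\Big)-\Phi(x)\Big|\to0,$$

and, for every $x>0$,

$$\mathbb P\Big(0<\widehat{\mathrm{se}}\le\frac{1+x}{\sqrt{n\mathcal I_n}}\Big)\to1.$$

*Proof.* See Appendix A.2. □

### 3.2 Minimax Optimality

The lower bound allows the procedure to know $\Sigma$.

**Theorem 3.5.** Let Assumptions 3.1 and 3.2 hold. Suppose that $\Sigma$ is known and has eigenvalues in $[1/\Lambda,\Lambda]$, that $\|\mathbf w\|_0=o(s)$, and that $\boldsymbol X$ has $d^{1-o(1)}$ mutually independent coordinates. Fix $\alpha\in(0,1)$.

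(a) If tests $T_n$ satisfy $\limsup_n\sup_{\|\boldsymbol\gamma\|_0\le s}\mathbb E_{(0,\boldsymbol\gamma)}T_n\le\alpha$, then for every $h>0$,

$$\limsup_n\inf_{\|\boldsymbol\gamma\|_0\le s}\mathbb E_{(h/\sqrt{n\mathcal I_n},\,\boldsymbol\gamma)}T_n\le\Phi(h-z_{1-\alpha}).$$

(b) Suppose that, uniformly over $\Omega$, a sequence of intervals covers $\theta$ with probability at least $1-\alpha-o(1)$ and has half-length at most $x/\sqrt{n\mathcal I_n}$ with probability tending to one. Then $x\ge z_{1-\alpha/2}$.

*Proof.* See Appendix A.3. □

The independence condition holds for diagonal $\Sigma_{XX}$, and for banded or block diagonal $\Sigma_{XX}$ of width $d^{o(1)}$. Combining the two theorems gives the exact power envelope.

**Corollary 3.6.** Let Assumptions 3.1–3.3 hold, and let $\mathcal S$ contain a matrix satisfying the conditions of Theorem 3.5, such as the identity. Among all sequences of tests with asymptotic level $\alpha$, uniformly over $\boldsymbol\gamma$ and $\Sigma$,

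$$\max_{(T_n)}\ \liminf_n\ \inf_{\Sigma\in\mathcal S,\ \|\boldsymbol\gamma\|_0\le s}\mathbb E_{(h/\sqrt{n\mathcal I_n},\,\boldsymbol\gamma)}T_n=\Phi(h-z_{1-\alpha}).$$

The test of Section 2.4 attains the maximum for all $h>0$ simultaneously.

## 4 Examples

**Proposition 4.1.** Let $f$ have finite variance and entropy. Suppose that $\omega_f(a)\asymp|a|^\kappa$ as $a\to0$, for some $\kappa\in(0,2]$. Then Assumption 3.1 holds, and under Assumptions 3.2 and 3.3,

$$(n\mathcal I_n)^{-1/2}\asymp n^{-1/\kappa}L^{1/\kappa-1/2}.$$

*Proof.* Lemma A.2(d) gives $J(t)\lesssim t^{\kappa/2-1}$, so $H(t)\lesssim t^{\kappa/2}$ by Lemma C.1. Conversely, $\mathrm{KL}\ge D$ and the triangle inequality give, for bounded $t$,

$$H(t)=\mathbb E\,\mathrm{KL}\{f(\cdot-\sqrt tG)\,\|\,f_t\}\ge\tfrac14\mathbb E\,\omega_f(\sqrt{2t}\,G)\gtrsim t^{\kappa/2}.$$

Since $H$ is concave, $tJ(t)/2\ge\{H(Rt)-H(t)\}/(R-1)\gtrsim t^{\kappa/2}$ for a large constant $R$ and small $t$. Hence Assumption 3.1 holds, $t_n\asymp(L/n)^{2/\kappa}$, and $nJ(t_n)\asymp L/t_n$. □

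Densities with finite Fisher information have $\kappa=2$, and Gamma densities with shape $\kappa<2$ have exponent $\kappa$. The rate with known $\boldsymbol\gamma$ is $n^{-1/\kappa}$ (Ibragimov and Has'minskii, 1981). The nuisance parameter therefore costs the factor $L^{1/\kappa-1/2}$, even when $Z$ is independent of $\boldsymbol X$.

**Example 4.2** (Regular noise). If $f$ has finite Fisher information and $L=o(n)$, then $t_n\to0$ and $\mathcal I_n/I_{\theta|\gamma}\to1$. This recovers the classical bound.

**Example 4.3** (Exponential and uniform noise). Let $L=o(n)$ and $c_*=\int\varphi_1^2/\Phi\approx0.903$. For the standard exponential density, $f_t(y)=e^{t/2-y}\Phi\{(y-t)/\sqrt t\}$, and

$$J(t)=t^{-1/2}\int e^{-t/2-x\sqrt t}\,\frac{\varphi_1(x)^2}{\Phi(x)}\,dx-1\sim c_*t^{-1/2}.$$

Thus $H(t)\sim c_*\sqrt t$, and the optimal standard error is

$$(n\mathcal I_n)^{-1/2}\sim\frac{\sqrt{s\log(d/s)}}{c_*\,\sigma\,n}.$$

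For the uniform density on $[0,1]$, each endpoint contributes equally and $c_*$ is replaced by $2c_*$. In both cases an interval of length $n^{-1/2}$ is too long by a factor of order $\sqrt{n/L}$.

**Example 4.4** (Gaussian noise). If $\epsilon\sim N(0,\sigma_\epsilon^2)$, then

$$\mathcal I_n=\frac{\sigma^2}{\sigma_\epsilon^2}\exp\Big\{-\frac{2s\log(d/s)}{n}\Big\}.$$

For known $\mathbf w$, this gives the exact loss of efficiency when $s\log(d/s)\asymp n$.

## 5 Discussion

The results have three main limitations. The sharp constant is proved for Gaussian designs, and its optimality for an individual $\Sigma$ requires the conditions of Theorem 3.5. The procedure uses $f$ and $s$. Finally, steps (i) and (iii) of Algorithm 1 enumerate supports, so we do not claim that the constant is attainable in polynomial time.

## A Proofs of Main Theorems

### A.1 Auxiliary Lemmas

The following lemmas are proved in Appendix B.

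**Lemma A.1.** Under Assumption 3.1, for all $0<u\le v$,

$$\int f_v(\psi_v')^2\le CJ(v)/v,\qquad 1\le J(u)/J(v)\le(v/u)^C.$$

If also $v\le\bar t$, then, with $c$ depending on $\bar t$,

$$cH(v)\le vJ(v)\le2H(v),\qquad (v/u)^c\le H(v)/H(u)\le v/u.$$

Under Assumption 3.2, $t_n$ is bounded. Writing $J_n=J(t_n)$, we obtain

$$nt_nJ_n\asymp L\to\infty. \tag{A.1}$$

Moreover, $H(u)/H(t_n)=1+O(\delta)$ implies that $u/t_n$ and $J(u)/J_n$ are both $1+O(\delta)$.

**Lemma A.2.** Let $v>0$ and $V\sim f_v$. For a probability measure $\mu$, put $q=\int f_v(\cdot+a\sqrt v)\,\mu(da)$ and $\ell=\log(f_v/q)(V)$. The following bounds hold with constants that do not depend on $f$ or $v$.

(a) $\mathbb E\ell+\mathbb E\ell^2+\mathbb E\ell^4\le CvJ(v)\int(a^2+a^{10})\,d\mu$.

(b) $\mathbb Ee^\ell-1\le CvJ(v)\int a^2e^{3a^2/2}\,d\mu$.

(c) If $(G,W)$ is centered Gaussian and independent of $\epsilon$, with $1/R\le\mathbb EW^2/v\le R$, then

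$$\mathbb E\{(1+G^4)|\psi_v(\epsilon+W)|^k\}\le C_RJ(v)v^{1-k/2},\qquad k=2,4.$$

(d) For any density $g$, the Fisher information of $g*\varphi_x$ is at most $x^{-1}\mathbb E\{G^2\omega_g(2\sqrt xG)\}$.

**Lemma A.3.** There is a universal sequence $\rho_K\to0$ with the following property. Let $p$ and $\{p_b\}$ be positive densities. Suppose that $\log(p_b/p)$ has second moment at most $\zeta$ under both $p$ and $p_b$, for every $b$. If $b_1,\dots,b_K$ are drawn independently from $\pi$, then

$$\mathbb E\,\mathrm{KL}\Big(p\,\Big\|\,\frac1K\sum_jp_{b_j}\Big)\le\mathrm{KL}\Big(p\,\Big\|\int p_b\,d\pi\Big)+\rho_K\zeta.$$

**Lemma A.4.** Let $v\ge0$ and $\tau>0$. Let $\mathbf G$ have $N$ independent $N(0,\mathbf I_n)$ columns, let $K$ be uniform on $\{1,\dots,N\}$, and let $\boldsymbol O'\sim f_v^{\otimes n}$, all independent. Put

$$\boldsymbol O=\boldsymbol O'+\sqrt\tau\,\mathbf G_K,\qquad R=n\{H(v+\tau)-H(v)\}.$$

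Then $\boldsymbol O\sim f_{v+\tau}^{\otimes n}$, and the following hold.

(a) The law of $(\mathbf G,\boldsymbol O)$ is within total variation distance $2(R+1)/\log N+N^{-1/4}$ of the product of its marginals.

(b) If $\tau\le v/8$, then $\mathrm{MI}(\mathbf G;\boldsymbol O)\le N^{-1}\exp\{Cn\tau J(v)\}$.

(c) If $\tau\le v/8$ and $R\le\log N$, then $\mathrm{MI}(\mathbf G;\boldsymbol O)\le\log2+C\sqrt{n\tau J(v)}$.

### A.2 Proof of Theorem 3.4

We fix a small $\delta$ and argue along an arbitrary sequence $(\boldsymbol\beta,\Sigma)$, which gives uniformity. In this subsection, constants implied by $\lesssim$ and $O_{\mathbb P}$ may depend on $\delta$. The symbol $o_\delta(1)$ denotes a quantity that does not depend on $n$ and vanishes as $\delta\to0$.

Let $p_{\boldsymbol b}$ be the joint density of $(\boldsymbol Q,\widetilde Y)$ when the coefficient vector is $\boldsymbol b$. Since $vJ(v)\le2L/n$, Lemma A.2(a), applied conditionally on $\boldsymbol Q$, gives the following. If $q$ is a mixture of densities $p_{\boldsymbol b'}$ with $\|\boldsymbol b'-\boldsymbol b\|^2\le x\lesssim t$, then

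$$\mathrm{KL}(p_{\boldsymbol b}\|q)+\mathbb E_{\boldsymbol b}\log^2(p_{\boldsymbol b}/q)\lesssim\frac xt\cdot\frac Ln. \tag{A.2}$$

**Step 1: the selection rule.** Fix $u\in\mathcal U$, and fix $\boldsymbol b$ with $u_{\boldsymbol b}:=v+\|\boldsymbol\beta-\boldsymbol b\|_\Sigma^2\le11\Lambda M^2t$. The residual $\widetilde Y-\boldsymbol b^T\boldsymbol Q$ equals $\epsilon+W$, where

$$W=\sqrt v\,\xi+(\boldsymbol\beta-\boldsymbol b)^T\boldsymbol Q\sim N(0,u_{\boldsymbol b}).$$

Put $a=\psi_u(\epsilon+W)$, $A=\mathbb E\psi_u'(\epsilon+W)$ and $B=\mathbb Ea^2$. For any linear function $F$ of $(\boldsymbol Q,\xi)$, integration by parts gives

$$\mathbb E(Fa)=\mathrm{Cov}(F,W)A,\qquad A^2=\Big(\int f_{u_{\boldsymbol b}}\psi_u\psi_{u_{\boldsymbol b}}\Big)^2\le BJ(u_{\boldsymbol b}). \tag{A.3}$$

This is justified because $\psi_u$ grows at most linearly, $\psi_u'$ grows at most quadratically, and $f$ has finite variance.

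The block averages of $v^{-1/2}\xi_ia_i$ and $a_i^2$ therefore have means $A$ and $B$. By Lemma A.2(c) and (A.1), their variances are $\lesssim J_n/(nt)\lesssim J_n^2/L$. Suppose that there are $o(L)$ candidate pairs, independent of the block. Chebyshev's inequality and a union bound then show that Select maximizes $2A-B$ up to $o_{\mathbb P}(J_n)$.

Next, choose $u\in\mathcal U\cap[u_{\boldsymbol b},(1+\delta)u_{\boldsymbol b}]$. Then $f_{u_{\boldsymbol b}}\le\sqrt{1+\delta}\,f_u$, so $B\le(1+\delta)J(u)$. The same density bound, together with (B.2) and convexity of $D$, gives

$$\int(f_{u_{\boldsymbol b}}-f_u)^2/f_u\le CD(f_{u_{\boldsymbol b}},f_u)\le C\delta uJ(u).$$

Since $J(u)=\int f_u\psi_u'$, the Cauchy–Schwarz inequality and Lemma A.1 yield $|A-J(u)|\le C\sqrt\delta J(u)$. Hence, for this $u$,

$$2A-B\ge(1-C\sqrt\delta)J(u), \tag{A.4}$$

where $C$ does not depend on $\delta$ or $M$.

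**Step 2: the initial estimators.** There is $\boldsymbol b^\circ\in\mathcal L$ with $\|\boldsymbol b^\circ-\boldsymbol\beta\|^2\le(s+1)t/L=o(t)$. For $x\ge1$, a volume bound shows that any ball of radius $x\sqrt t$ contains at most

$$\binom ds\big(Cx\sqrt{L/s}\big)^{s+1}\le\exp\{(1+o(1))L+(s+1)\log x\} \tag{A.5}$$

points of $\mathcal L$. By (A.2) and Chebyshev's inequality, $\prod_{I_1}p_{\boldsymbol b^\circ}/p_{\boldsymbol\beta}\ge e^{-L}$ with probability tending to one.

Let $r=\|\boldsymbol b-\boldsymbol\beta\|_\Sigma$ satisfy $r^2\ge2t$. We claim that

$$-\log\int\sqrt{p_{\boldsymbol b}p_{\boldsymbol\beta}}\ge c\,\frac Ln\log\frac{r^2}t. \tag{A.6}$$

First let $r\le r_0$, where $r_0$ is a large constant. Apply Lemma A.2(d) with $g=f_v$ and $x=r^2/8$, and use $y^2\varphi_1(y)\le C\varphi_2(y)$. Together with Lemma A.1, this gives

$$D(p_{\boldsymbol b},p_{\boldsymbol\beta})=\mathbb E\,\omega_{f_v}(rG)\ge cr^2J(r^2)\ge c(r^2/t)^cH(t),$$

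which implies (A.6). Now let $r>r_0$. By Chebyshev's inequality, the Hellinger affinity of $f_v$ and its shift by $a$ is at most $C/|a|$. Averaging over $a=rG$ gives $\int\sqrt{p_{\boldsymbol b}p_{\boldsymbol\beta}}\le Cr^{-1/2}$. This implies (A.6), because $H(t)$ and $H(t)\log(1/t)$ are bounded above.

By Markov's inequality, the probability that $\prod_{I_1}p_{\boldsymbol b}/p_{\boldsymbol\beta}\ge e^{-L}$ is at most $e^{L/2}(\int\sqrt{p_{\boldsymbol b}p_{\boldsymbol\beta}})^{n_0}$. We sum this over lattice points in the shells $2^j\le r/\sqrt t<2^{j+1}$, $j\ge j_0$. The total is at most

$$\sum_{j\ge j_0}\exp(CL+Csj-cjL/m),$$

which tends to zero for a large $j_0=j_0(\delta)$, since $s=o(L)$. Thus, for $M=M(\delta)$ large enough, $\|\bar{\boldsymbol\beta}-\boldsymbol\beta\|\le M\sqrt t$ with probability tending to one.

By Step 1, the selected $\bar u$ has $A\gtrsim J_n$. By (A.3) and Lemma A.2(c), simultaneously for the finitely many $u\in\mathcal U$,

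$$\frac1{n_0}\sum_{I_2}r_ia_i=\big\{\sigma^2(\theta-\bar\theta)+O_{\mathbb P}(\|\widehat{\mathbf w}-\mathbf w\|\sqrt t)\big\}A+O_{\mathbb P}(\sqrt{J_n/n}).$$

By (3.1) and $L\le C_0n$, we have $\widehat\sigma^2=\sigma^2+O_{\mathbb P}(L^{-1/2})$. The denominator in step (ii) is therefore $n_0\sigma^2A\{1+o_{\mathbb P}(1)\}$. Since $(nJ_n)^{-1}=o(t)$, it follows that

$$\theta':=\theta-\widetilde\theta=o_{\mathbb P}(\sqrt t). \tag{A.7}$$

**Step 3: the affine hull of the posterior draws.** Condition on $I_1$ and $I_2$, and fix $k\ge4$. Put $q_j=\int p_{(\widetilde\theta,\boldsymbol g)}\,\pi_j(d\boldsymbol g)$. By (A.7), some $\boldsymbol g^\circ\in\mathcal N$ satisfies $\|(\widetilde\theta,\boldsymbol g^\circ)-\boldsymbol\beta\|^2=o_{\mathbb P}(t)$.

The product of the predictive densities $q_{j-1}$ is the mixture likelihood. Evaluating the $j$th summand at the $j$th observation, we obtain

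$$\sum_{j=1}^{n_1}\log\frac{p_{\boldsymbol\beta}}{q_{j-1}}\le\log|\mathcal N|+\sum_{j=1}^{n_1}\log\frac{p_{\boldsymbol\beta}}{p_{(\widetilde\theta,\boldsymbol g^\circ)}}\le\{1+o_{\mathbb P}(1)\}L,$$

by (A.2) and (A.5). The left side differs from $\sum_j\mathrm{KL}(p_{\boldsymbol\beta}\|q_{j-1})$ by a martingale whose variance is $\lesssim L$, again by (A.2). Convexity now gives

$$\mathrm{KL}\Big(p_{\boldsymbol\beta}\,\Big\|\int p_{(\widetilde\theta,\boldsymbol g)}\,d\bar\pi\Big)\le\{1+o_{\mathbb P}(1)\}\frac L{n_1}.$$

Lemma A.3 applies with $\zeta\lesssim L/n$. Hence there is a fixed $K=K(\delta)$ such that the equal mixture $q$ over $K$ draws $\boldsymbol g_1,\dots,\boldsymbol g_K$ has expected divergence at most $\{1+o_\delta(1)\}L/n$. By Markov's inequality,

$$\mathrm{KL}(p_{\boldsymbol\beta}\|q)\le\{1+o_\delta(1)\}L/n \tag{A.8}$$

with conditional probability at least $\delta/(1+\delta)$. The $K_n$ draws contain a diverging number of independent groups of size $K$. With probability tending to one, some group satisfies (A.8).

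For that group, let $\boldsymbol b_*$ be the $\Sigma$-projection of $\boldsymbol\beta$ onto the affine hull of the points $(\widetilde\theta,\boldsymbol g_j)$. The residual $\widetilde Y-\boldsymbol b_*^T\boldsymbol Q$ has density $f_{u_{\boldsymbol b_*}}$. It is independent of the variables $(\boldsymbol g_j-\boldsymbol g_1)^T\boldsymbol X$, $j\le K$. Under $q$, the conditional density of this residual depends on $\boldsymbol Q$ only through those variables. Gibbs' inequality therefore gives

$$\mathrm{KL}(p_{\boldsymbol\beta}\|q)\ge\mathrm{Ent}(f_{u_{\boldsymbol b_*}})-\mathrm{Ent}(f_v)=H(u_{\boldsymbol b_*})-H(v).$$

Since $H(v)\le\delta^cH(t)$, (A.8) and Lemma A.1 imply $u_{\boldsymbol b_*}\le\{1+o_\delta(1)\}t$.

For $M$ large, the nuisance part of $\boldsymbol b_*$ lies in $\mathcal B$. Thus some $\boldsymbol b\in\{\widetilde\theta\}\times\mathcal C_k$ also has $u_{\boldsymbol b}\le\{1+o_\delta(1)\}t$. The set $\mathcal C_k$ is independent of $I_3$ and has at most $(CM/\delta)^{K_n}=o(L)$ points. Let $A_k,B_k$ be the values of $A,B$ at $(\boldsymbol b_k,u_k)$. Step 1 and (A.4) give, with probability tending to one,

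$$2A_k-B_k\ge\{1-o_\delta(1)\}J_n,\qquad k=4,\dots,m. \tag{A.9}$$

By (A.3) and Lemma A.2(c), this also implies $A_k\asymp B_k\asymp J_n$.

**Step 4: asymptotic normality.** The $a_i$ need not be close to any fixed score function, so we must account for dependence between blocks. Put $e_i=\epsilon_i+\sqrt v\,\xi_i+\theta'\eta_i$. Then

$$\widetilde Y_i-\widetilde\theta Z_i=(\boldsymbol\gamma+\theta'\mathbf w)^T\boldsymbol X_i+e_i.$$

Let $\mathcal G$ be generated by the first three blocks, the randomness used for the posterior draws, and the pairs $(\boldsymbol X_i,e_i)$ in the remaining blocks. Every $a_i$ is $\mathcal G$-measurable, and the $\eta_i$ in these blocks are independent given $\mathcal G$. With $v'=v+\theta'^2\sigma^2$, differentiating the convolution $f_{v'}$ gives

$$\mu_i:=\mathbb E(\eta_i\mid\mathcal G)=\theta'\sigma^2\psi_{v'}(e_i),\qquad \mathrm{Var}(\eta_i\mid\mathcal G)=\sigma^2-\theta'^2\sigma^4\psi'_{v'}(e_i).$$

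We decompose the score as

$$\sum r_ia_i=\underbrace{\sum(\eta_i-\mu_i)a_i}_{S_1}+\underbrace{\sum\mu_ia_i}_{S_2}+\underbrace{\sum(\mathbf w-\widehat{\mathbf w})^T\boldsymbol X_i\,a_i}_{S_3}.$$

The moment bounds below are computed one block at a time, conditionally on the other blocks and on $(\boldsymbol b_k,u_k)$. They use Lemma A.2(c).

By (A.3), each block of $S_3$ has mean $\lesssim nJ_n\sqrt t\,\|\widehat{\mathbf w}-\mathbf w\|$ in absolute value. Its variance is $\lesssim nJ_n\|\widehat{\mathbf w}-\mathbf w\|^2$. By (3.1) and (A.1), $S_3=o_{\mathbb P}(\sqrt{nJ_n})$.

The summands of $S_2$ in block $k$ have mean $\mathbb E(\eta_ia_i)=\theta'\sigma^2A_k$. By the Cauchy–Schwarz inequality, their second moment is $\lesssim\theta'^2J_n/t$. Hence, by (A.7),

$$S_2=\theta'\sigma^2n_0\sum_kA_k+o_{\mathbb P}(\sqrt{nJ_n}).$$

By Step 1, $\widehat A=\sigma^2n_0\sum_kA_k\{1+O_{\mathbb P}(L^{-1/2})\}$. Since $\theta'nJ_nL^{-1/2}=o_{\mathbb P}(\sqrt{nJ_n})$, we obtain

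$$\widehat A(\widehat\theta-\theta)=S_1+o_{\mathbb P}(\sqrt{nJ_n}). \tag{A.10}$$

Lemmas A.1 and A.2(c) give $\mathbb E\{a_i^2|\psi_{v'}'(e_i)|\}\lesssim J_n/t$. It follows that

$$\mathrm{Var}(S_1\mid\mathcal G)=\sigma^2\sum a_i^2+o_{\mathbb P}(nJ_n),\qquad \sum a_i^2=\{1+o_{\mathbb P}(1)\}n_0\sum_kB_k.$$

The sum of the conditional fourth moments of the terms of $S_1$ is $O_{\mathbb P}(nJ_n/t)=o_{\mathbb P}(n^2J_n^2)$. Lyapunov's theorem, applied conditionally on $\mathcal G$, and (A.10) show that $(\widehat\theta-\theta)/\widehat{\mathrm{se}}$ converges weakly to $N(0,1)$.

Finally, let $\bar A,\bar B$ be the averages of $A_k,B_k$. By (A.9), $\bar A^2/\bar B\ge2\bar A-\bar B\ge\{1-o_\delta(1)\}J_n$. Consequently,

$$n\mathcal I_n\,\widehat{\mathrm{se}}^{\,2}=\{1+o_{\mathbb P}(1)\}\frac m{m-3}\cdot\frac{J_n\bar B}{\bar A^2}\le1+o_\delta(1)+o_{\mathbb P}(1).$$

Both conclusions are uniform for each fixed $\delta$. Letting $\delta_n\to0$ sufficiently slowly, with $M_n=M(\delta_n)$, proves the theorem. □

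### A.3 Proof of Theorem 3.5

Fix a small $\delta>0$. Constants below do not depend on $\delta$ unless indicated.

From the independent coordinates of $\boldsymbol X$, form $s$ disjoint groups of equal size $N$. By Assumption 3.2, we can arrange that $\log N\sim\log(d/s)$ and $N\ge s^{1+c_0/3}$. Let $\mathbf X$ be the design matrix, and let $\mathbf G^{(j)}$ contain its standardized columns in group $j$.

Put $s_0=s-\|\mathbf w\|_0$, and draw independent uniform indices $K_1,\dots,K_{s_0}$. For numbers $\tau_j$ chosen below, define a random $s_0$-sparse vector $\boldsymbol\Delta$ by

$$\mathbf X\boldsymbol\Delta=\sum_{j\le s_0}\sqrt{\tau_j}\,\mathbf G^{(j)}_{K_j}.$$

Given $\theta$, we use the prior $\boldsymbol\gamma=\boldsymbol\Delta-\theta\mathbf w$, which is supported on $s$-sparse vectors. Under this prior,

$$\boldsymbol Y=\theta\boldsymbol\eta+\boldsymbol V,\qquad \boldsymbol V=\mathbf X\boldsymbol\Delta+\boldsymbol\epsilon.$$

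The law of $(\mathbf X,\boldsymbol\eta,\boldsymbol V)$ does not depend on $\theta$, and $\boldsymbol\eta$ is independent of $(\mathbf X,\boldsymbol V)$. The columns outside the groups are conditionally independent of $\boldsymbol V$ given the groups, so they do not affect the divergences below.

We will use a chain inequality. Suppose that $\boldsymbol O_j=\boldsymbol O_{j-1}+\sqrt{\tau_j}\,\mathbf G^{(j)}_{K_j}$, where $(\mathbf G^{(j)},K_j)$ is independent of $(\mathbf G^{(<j)},\boldsymbol O_{j-1})$. Then

$$\begin{aligned}\mathrm{MI}(\mathbf G^{(\le j)};\boldsymbol O_j)&\le\mathrm{MI}(\mathbf G^{(j)};\boldsymbol O_j)+\mathrm{MI}(\mathbf G^{(<j)};\boldsymbol O_j,\mathbf G^{(j)},K_j)\\&=\mathrm{MI}(\mathbf G^{(j)};\boldsymbol O_j)+\mathrm{MI}(\mathbf G^{(<j)};\boldsymbol O_{j-1}).\end{aligned} \tag{A.11}$$

**Step 1: a few groups act as independent Gaussian noise.** Let $k=\lceil\delta s\rceil$. Define $v_1=\tau_1$ by $nH(v_1)=(\log N)/s$. For $2\le j\le k$, set

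$$\tau_j=\min\Big\{\frac{v_{j-1}}8,\ \frac{c_1\log N}{nJ(v_{j-1})}\Big\},\qquad v_j=v_{j-1}+\tau_j,$$

where $c_1\le1$ is a small constant.

By Lemma A.4(a), we may replace $\boldsymbol\epsilon+\sqrt{\tau_1}\,\mathbf G^{(1)}_{K_1}$ by an independent vector with law $f_{v_1}^{\otimes n}$, at a total variation cost of $o(1)$. After adding groups $2,\dots,k$, the mutual information between the sum and the design is at most $sN^{Cc_1-1}$, by (A.11) and Lemma A.4(b). This is $o(1)$ for small $c_1$. By Pinsker's inequality, we may therefore replace the noise and the first $k$ groups together by an independent vector with law $f_u^{\otimes n}$, where $u=v_k$. The total cost is $o(1)$, uniformly in $\theta$.

We next bound $u$. By Lemmas A.1 and C.1,

$$c\min\{nH(v_{j-1}),\log N\}\le nH(v_j)-nH(v_{j-1})\le\log N.$$

Thus $nH(v_j)$ reaches $\log N$ within $O(\log s)$ steps, and then grows at least linearly. For large $n$,

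$$c\delta L\le nH(u)\le2\delta L,\qquad\text{and hence}\qquad u\ge c_\delta t_n. \tag{A.12}$$

**Step 2: the remaining groups.** Put $v_k'=u/2$. For $k<j\le s_0$, define $v_j'$ and $\tau_j$ by

$$nH(v_j')=nH(v_{j-1}')+\log N,\qquad \tau_j=v_j'-v_{j-1}'.$$

By (A.12), $H(v_j')/H(v_{j-1}')\le1+C/(\delta s)$. Lemma A.1 then gives $\tau_j\le v_{j-1}'/8$ for large $n$, and

$$n\tau_jJ(v_{j-1}')\le Cn\tau_jJ(v_j')\le C\log N.$$

Let $\boldsymbol V^\circ$ be the sum of the contributions of these groups and an independent vector with law $f_{u/2}^{\otimes n}$. By (A.11) and Lemma A.4(c),

$$\mathrm{MI}(\mathbf X;\boldsymbol V^\circ)\le Cs\sqrt{\log N}=o(L). \tag{A.13}$$

After the replacement in Step 1, $\boldsymbol V$ is the sum of $\boldsymbol V^\circ$ and an independent $N\{0,(u/2)\mathbf I_n\}$ vector. Put $t^\circ=v'_{s_0}$ and $t^+=t^\circ+u/2$. Marginally, $\boldsymbol V^\circ\sim f_{t^\circ}^{\otimes n}$ and $\boldsymbol V\sim f_{t^+}^{\otimes n}$. By (A.12) and subadditivity of $H$, both $nH(t^\circ)$ and $nH(t^+)$ equal $\{1+O(\delta)\}L$. Hence $J(t^\circ)$ and $J(t^+)$ equal $\{1+O(\delta)\}J_n$.

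**Step 3: the score of the mixture.** Let $p(\cdot\mid\mathbf X)$ be the conditional density of $\boldsymbol V$, and put $\boldsymbol\Psi=-\nabla\log p(\boldsymbol V\mid\mathbf X)$. By Lemma C.1(a) and (A.13),

$$\begin{aligned}\frac u4\mathbb E\|\boldsymbol\Psi\|^2&\le\mathrm{Ent}(\boldsymbol V\mid\mathbf X)-\mathrm{Ent}(\boldsymbol V^\circ\mid\mathbf X)\\&\le n\{H(t^+)-H(t^\circ)\}+\mathrm{MI}(\mathbf X;\boldsymbol V^\circ)\le\frac u4nJ(t^\circ)+o(L).\end{aligned}$$

By (A.1) and (A.12), $L/u\le C_\delta nJ_n$. Therefore $\mathbb E\|\boldsymbol\Psi\|^2\le\{1+C\delta+o(1)\}nJ_n$.

Let $\boldsymbol\psi=(\psi_{t^+}(V_i))_{i\le n}$. Integration by parts gives $\mathbb E\boldsymbol\Psi^T\boldsymbol\psi=\sum_i\mathbb E\psi'_{t^+}(V_i)=nJ(t^+)$, and so

$$\mathbb E\|\boldsymbol\Psi-\boldsymbol\psi\|^2=\mathbb E\|\boldsymbol\Psi\|^2-nJ(t^+)\le\{C\delta+o(1)\}nJ_n.$$

By Lemma A.2(c) and (A.1), $\|\boldsymbol\psi\|^2/\{nJ(t^+)\}\to1$ in mean square. The variable $G_0=\boldsymbol\eta^T\boldsymbol\psi/(\sigma\|\boldsymbol\psi\|)$ is exactly standard normal. The score for $\theta$ in the mixture is $\boldsymbol\eta^T\boldsymbol\Psi$. We conclude that, for large $n$ and every $\theta$,

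$$\mathbb E\Big|\frac{\boldsymbol\eta^T\boldsymbol\Psi}{\sqrt{n\mathcal I_n}}-G_0\Big|\le C\sqrt\delta. \tag{A.14}$$

**Step 4: the power envelope.** For a test $T$, let $\varpi(h)$ be its rejection probability in this mixture at $\theta=h/\sqrt{n\mathcal I_n}$. Put $U(x)=\varphi_1\{\Phi^{-1}(x)\}$. The Neyman–Pearson lemma gives $\mathbb E(TG_0)\le U(\mathbb ET)$.

The mixture density is continuously differentiable in $\theta$, and the $L_1$ norm of its derivative is finite and constant in $\theta$. Thus $\varpi$ is absolutely continuous, and (A.14) yields $\varpi'\le U(\varpi)+C\sqrt\delta$ almost everywhere. For all $h_0$ and $h>0$,

$$\int_{\varpi(h_0)}^{\varpi(h_0+h)}\frac{dx}{U(x)+C\sqrt\delta}\le h. \tag{A.15}$$

For the tests in (a), $\varpi(0)\le\alpha+o(1)$, and the minimum power is at most $\varpi(h)+o(1)$. Since $1/U$ is the derivative of $\Phi^{-1}$, letting $n\to\infty$ and then $\delta\to0$ proves (a).

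For (b), note that $U$ is symmetric and unimodal about $1/2$. Hence (A.15) also gives

$$\varpi(h_0+h)-\varpi(h_0)\le2\Phi(h/2)-1+o_\delta(1). \tag{A.16}$$

Let $\widehat h$ be $\sqrt{n\mathcal I_n}$ times the midpoint of the interval. Fix $x'>x$, and put $h_j=2jx'$. Under the mixture $\mathbb P_j$ at $h_j$, the assumptions imply

$$\mathbb P_j(\widehat h>h_j-x')-\mathbb P_j(\widehat h>h_j+x')\ge1-\alpha-o(1).$$

Sum over $j=1,\dots,R$, pair the terms that have the same threshold, and apply (A.16). This gives

$$R\{1-\alpha-o(1)\}\le1+(R-1)\{2\Phi(x')-1+o_\delta(1)\}.$$

Letting $n\to\infty$, $\delta\to0$, $R\to\infty$ and $x'\downarrow x$, in this order, proves (b). □

## B Proofs of Auxiliary Lemmas

*Proof of Lemma A.1.* Since $J$ decreases and $H(v)=\frac12\int_0^vJ$, we have $vJ(v)\le2H(v)$. The reverse bound on $(0,\bar t]$ follows from Assumption 3.1 and continuity. Thus $d\log H/d\log v\in[c,1]$, and integration gives the bounds on $H(v)/H(u)$.

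For $v\le1$, we have $J(v/2)\le4H(v)/v\le CJ(v)$. For $v>1$, the same conclusion follows from $1/(\mathrm{Var}\,\epsilon+v)\le J(v)\le1/v$. By Lemma C.1(b),

$$\int f_v(\psi_v')^2=-J'(v)\le2J(v/2)/v\le CJ(v)/v.$$

Integrating this inequality bounds $J(u)/J(v)$. □

*Proof of Lemma A.2.* For (a)–(c), rescale so that $v=1$. Write $g=f_1$, $\psi=\psi_1$, $j=J(1)$ and $\ell_a=\log\{g(V)/g(V+a)\}$. A Gaussian convolution satisfies $(\log g)''\ge-1$, so

$$\log\{g(y)/g(y+a)\}\le a\psi(y)+a^2/2. \tag{B.1}$$

The Cauchy–Schwarz inequality gives

$$\mathbb E(e^{-\ell_a/2}-1)^2=\omega_g(a)\le a^2j/4. \tag{B.2}$$

If $\psi(V)\ge z\ge1$, then (B.1) gives $\ell_{-z}\le-z^2/2$. By (B.2) and the symmetric argument, $\mathbb P(|\psi(V)|\ge z)\le Cjz^2e^{-z^2/2}$. Together with $\mathbb E\psi(V)^2=j$, this yields

$$\mathbb E\big\{\psi(V)^2e^{\psi(V)^2/4}\big\}\le Cj. \tag{B.3}$$

(a) First let $\mu$ be a point mass at $a$. On $\{\ell_a\le1\}$ we have $\ell_a^2+\ell_a^4\le C(e^{-\ell_a/2}-1)^2$. The event $\{\ell_a>1\}$ has probability at most $Ca^2j$ by (B.2). On this event we use (B.1) and (B.3). This bounds the second and fourth moments. For the mean,

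$$\mathbb E\ell_a=\mathbb E(\ell_a+e^{-\ell_a}-1)\le\mathbb E\ell_a^2+2\omega_g(a).$$

For general $\mu$, Jensen's inequality gives $\ell\le\int\ell_a\,d\mu$, which controls the mean and the positive part. The second and fourth moments of the negative part are at most $CD(g,q)\le C\int\omega_g\,d\mu$.

(b) By convexity it suffices to treat a point mass. We have

$$\mathbb Ee^{\ell_a}-1=\mathbb E\big\{(1+e^{\ell_a/2})^2(e^{-\ell_a/2}-1)^2\big\}.$$

The event $\{\ell_a\le1\}$ contributes at most $Ca^2j$. On $\{\ell_a>1\}$, the integrand is at most $e^{\ell_a}\le\exp(\psi^2/4+3a^2/2)$. If $|a|\le1$, this event forces $4a^2\psi^2>1$, and (B.3) applies. If $|a|>1$, use $e^{\psi^2/4}\le2+\psi^2e^{\psi^2/4}$, the bound on $\mathbb P(\ell_a>1)$, and (B.3).

(c) Conditioning $G$ on $W$ and comparing Gaussian densities reduces the claim to $\mathbb E|\psi(V+A)|^k\le C_Rj$, where $A\sim N(0,2R-1)$ is independent of $V$. By (B.2) and convexity, $D(f_{2R},g)\le Rj$. Splitting according to whether $f_{2R}\le4g$ gives

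$$\mathbb E\min\{\psi(V+A)^2,1\}\le4j+4D(f_{2R},g)\le C_Rj.$$

If $|\psi(V+A)|>1$, then (B.1) with $a=\pm1$ gives

$$|\psi(V+A)|\le2(|\ell_A|+|\ell_{A+1}|+|\ell_{A-1}|).$$

Part (a) completes the bound.

(d) Put $g_\pm=g(y\pm\sqrt xG)$. Then $(g*\varphi_x)'(y)=(2\sqrt x)^{-1}\mathbb E\{G(g_+-g_-)\}$. By the Cauchy–Schwarz inequality, its square is at most

$$x^{-1}(g*\varphi_x)(y)\,\mathbb E\{G^2(\sqrt{g_+}-\sqrt{g_-})^2\}.$$

Divide by $(g*\varphi_x)(y)$ and integrate. □

*Proof of Lemma A.3.* Put $\ell_b=\log(p_b/p)$, $F=\int e^{\ell_b}d\pi$ and $\widehat F=K^{-1}\sum_je^{\ell_{b_j}}$. Fix $x,y\ge1$, and define $F',\widehat F'$ in the same way with $\ell_b\wedge y$ in place of $\ell_b$.

Let $\lambda$ equal the logarithm on $[e^{-x},\infty)$, and extend it to the left by its tangent line. Then $0\le\lambda'\le e^x$, the derivative $\lambda'$ is $e^{2x}$-Lipschitz, and $0\le\lambda(z)-\log z\le(\log z)_-^2/x$. Since $\log\widehat F\ge K^{-1}\sum_j\ell_{b_j}$,

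$$\log F-\log\widehat F\le e^x(F-F')+\{\lambda(F')-\lambda(\widehat F')\}+\frac1{xK}\sum_j\ell_{b_j}^2.$$

Take expectations over $p$ and the draws. The first term contributes at most $e^x\int\mathbb P_b(\ell_b>y)\,d\pi\le e^x\zeta/y^2$. Since $\widehat F'$ is unbiased for $F'$ and $|e^{\ell\wedge y}-1|\le e^y|\ell|$, the second contributes at most $e^{2x+2y}\zeta/K$. The third contributes at most $\zeta/x$. Choosing $x$, then $y$, then $K$ large proves the lemma. □

*Proof of Lemma A.4.* Put

$$\Gamma_k=\frac{f_v^{\otimes n}(\boldsymbol O-\sqrt\tau\,\mathbf G_k)}{f_{v+\tau}^{\otimes n}(\boldsymbol O)},\qquad \iota=\log\Gamma_K.$$

The joint law of $(\mathbf G,\boldsymbol O)$ has density $N^{-1}\sum_k\Gamma_k$ with respect to the product law. Under the product law and given $\boldsymbol O$, the $\Gamma_k$ are independent with mean one. Under the joint law, $\mathbb E\iota=R$ and $\mathbb E\iota_-\le\mathbb Ee^{-\iota}\le1$.

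For (a), split each $\Gamma_k$ according to whether it exceeds $\sqrt N$. Under the product law, the average of the smaller parts has conditional variance at most $N^{-1/2}$. The larger parts have mean $\mathbb P(\iota>\frac12\log N)$, computed under the joint law. This is at most $2(R+1)/\log N$ by Markov's inequality, which proves (a).

For (b) and (c), Jensen's inequality over the unselected columns gives

$$\mathrm{MI}(\mathbf G;\boldsymbol O)\le\mathbb E\log(1+e^\iota/N).$$

The variable $\iota$ is a sum of $n$ independent terms. Given the corresponding entry $G$ of $\mathbf G_K$, each term has the form $\ell$ in Lemma A.2, with $a=\sqrt{\tau/v}\,(G-G')$ and $G'$ an independent standard normal variable. If $\tau\le v/8$, that lemma gives

$$\mathbb Ee^\iota\le\exp\{Cn\tau J(v)\},\qquad \mathrm{Var}(\iota)\le Cn\tau J(v).$$

Part (b) follows from $\log(1+z)\le z$. Part (c) follows from $\log(1+e^\iota/N)\le\log2+(\iota-\log N)_+$. □

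## C Supplementary Lemmas

We use the following published results.

**Lemma C.1.**

(a) (Stam, 1959; Barron, 1986.) Let $\boldsymbol V$ be a random vector with finite second moment and finite entropy. The Fisher information $\mathcal J(t)=\int\|\nabla p_t\|^2/p_t$ of $\boldsymbol V+N(0,t\mathbf I)$ is nonincreasing, and the entropy of this sum equals $\mathrm{Ent}(\boldsymbol V)+\frac12\int_0^t\mathcal J$. In dimension one, $1/(\mathrm{Var}\,V+t)\le\mathcal J(t)\le1/t$.

(b) (McKean, 1966; Cheng and Geng, 2015.) For $t>0$, $J'(t)=-\int f_t(\psi_t')^2$, and $J$ is convex.

**Lemma C.2** (Bickel, Ritov and Tsybakov, 2009; Raskutti, Wainwright and Yu, 2010). Suppose that $\Sigma$ has eigenvalues in $[1/\Lambda,\Lambda]$, $\|\mathbf w\|_0\le s'$ and $s'\log d=o(n_0)$. The Lasso regression of $Z$ on $\boldsymbol X$ from $n_0$ Gaussian observations, with penalty $C_\Lambda\sqrt{\log d/n_0}$, satisfies $\|\widehat{\mathbf w}-\mathbf w\|^2\le C'_\Lambda s'\log d/n_0$ with probability tending to one, uniformly over such $\Sigma$.
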